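\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Error Bounds for Best Action Identification in Linear Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the algorithm of Geng and Lai, which estimates the parameter of a $d$-dimensional linear bandit by playing adaptively chosen orthonormal bases. Their main theorem consists of a mean square error bound and a tail bound. We first show that the tail bound is false as printed: for Gaussian noise, its threshold is exceeded with probability $\exp(-(3/2+o(1))\sqrt{dt})$, which is much larger than the claimed $e^{-t}$. We then give a short, self-contained proof of the mean square error bound at full strength, and of the tail bound with the original threshold and the sharp exponent. The proof applies one second moment identity and one Gaussian integral to a single martingale. The same identity gives the lower bound that makes the algorithm order optimal.
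\end{abstract}

\section{Introduction}\label{sec:intro}
In a stochastic linear bandit, each action is a vector, and its reward is a noisy inner product with an unknown parameter $\bt^*$. Much of the literature seeks small cumulative regret \cite{RT,APS}. In pure exploration only the final answer matters. When the actions form the unit ball, the best action is the direction of $\bt^*$, so an accurate estimate of a nonzero $\bt^*$ gives a nearly best action.

Geng and Lai \cite{GL} proposed to play orthonormal bases, each aligned with the current ridge estimate $\hat{\bt}_t$. For sub-Gaussian noise with variance proxy $\sigma^2$, their main result \cite[Theorem 3]{GL} makes two assertions:
\begin{gather}
\E\|\hat{\bt}_t-\bt^*\|^2\le\frac{d^2\sigma^2}{t}(1+o(1)),\label{eq:claim1}\\
P\big(\|\hat{\bt}_t-\bt^*\|^2\ge\epsilon_t\big)\le e^{-t},\label{eq:claim2}
\end{gather}
where the threshold has the form
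\begin{equation}
\epsilon_t=\frac{3\sigma^2d^{3/2}}{t^{1/2}}+O\Big(\frac{\sigma^2d^2}{t}\Big).\label{eq:eps}
\end{equation}
A lower bound \cite[Theorem 4]{GL} shows that the order $1/t$ in \eqref{eq:claim1} is optimal. The original argument expands the squared error into a bias term, a noise term and a cross term. It treats these once in expectation and again in probability, the second time with the inequality of Hsu, Kakade and Zhang \cite{HKZ}.

We know of no later proof of this theorem, but closely related analyses exist. Rusmevichientong and Tsitsiklis \cite{RT} explore by cycling through fixed arms. Jedra and Proutiere \cite{JP} identify a nearly best action on the sphere by cycling through a fixed orthonormal basis. A tail bound for the present algorithm can be derived from any of three general results. The self-normalized inequality of \cite{APS} uses a mixture supermartingale and a determinant, and it introduces a logarithm of $t$. The proof in \cite{HKZ} averages a moment generating function over a Gaussian vector, and continues with a singular value decomposition, an estimate for Gaussian quadratic forms and an optimization. The proof of Liu, Power and Chen \cite{LPC} averages over the sphere and uses an inequality for Bessel functions.

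In this paper, we work with the error multiplied by the regularized design matrix. This vector is a martingale, and the bias enters only as its starting point, so the three terms never have to be separated. Its second moment gives both \eqref{eq:claim1} and the lower bound. For the tail, we apply one Gaussian integral to both sides of the bound on its moment generating function and use Markov's inequality. None of the three general results is invoked, and the additional steps in their proofs are not needed.

We do not prove \eqref{eq:claim2} as printed, because it is false. We prove it with $e^{-\sqrt{dt}}$ in place of $e^{-t}$, and asymptotically with $\exp(-(3/2-o(1))\sqrt{dt})$, which we show to be best possible.

The tools are not new. Gaussian integration of an exponential bound is the method of mixtures \cite{PKL,APS}. It is also the opening step of \cite{HKZ}, which allows a nonzero mean and is the argument closest to ours. The second moment identity is the usual orthogonality of martingale increments, and \cite{GL} computes this same moment for its lower bound. Our contribution is to reduce the whole analysis to these two steps and to correct the tail statement.

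Section \ref{sec:model} fixes the model, and Section \ref{sec:alg} states the results. Section \ref{sec:num} works out an exactly solvable case, and Section \ref{sec:con} concludes. The proof of the main theorem is in Appendix \ref{app:main} and does not depend on the other appendices.

{\bf Notations}: $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and the norm of a matrix is its operator norm. We write $\mathbf{A}\succeq\mathbf{B}$ if $\mathbf{A}-\mathbf{B}$ is positive semidefinite. Limits are taken as $t\to\infty$ with all other parameters fixed.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{GL}. In round $t$, the learner picks $\bx_t$ in the unit ball of $\R^d$ and observes
\[
y_t=\ip{\bx_t}{\bt^*}+\eta_t,\qquad\|\bt^*\|\le S.
\]
Let $\mathcal{F}_t$ be the information available after round $t$. The action $\bx_t$ is $\mathcal{F}_{t-1}$-measurable, and $\eta_t$ is independent of $\mathcal{F}_{t-1}$. The noises are centered and identically distributed, and for some $\sigma>0$ they satisfy
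\[
\E e^{\alpha\eta_t}\le e^{\sigma^2\alpha^2/2}\quad\text{for all }\alpha\in\R.
\]
Comparing second order terms at $\alpha=0$ shows that the variance $v=\E\eta_t^2$ is at most $\sigma^2$.

The goal is an estimate $\hat{\bt}_t$ whose error $\be_t=\hat{\bt}_t-\bt^*$ is small. We measure this by the mean square error (MSE) $\E\|\be_t\|^2$ and by the tail probability $P(\|\be_t\|^2\ge\epsilon)$.

\section{Algorithms and Performances}\label{sec:alg}
Fix a positive definite matrix $\bW_0$, and put $w=\|\bW_0\|$ and $b=\|\bW_0\bt^*\|$. The ridge estimate is
\[
\hat{\bt}_t=\bW_t^{-1}\sum_{i=1}^t y_i\bx_i,\qquad \bW_t=\bW_0+\sum_{i=1}^t\bx_i\bx_i^T.
\]
Substituting for $y_i$ gives the martingale on which the analysis rests:
\begin{equation}
\bz_t:=\bW_t\be_t=\bz_0+\sum_{i=1}^t\eta_i\bx_i,\qquad\bz_0=-\bW_0\bt^*.\label{eq:z}
\end{equation}

A \emph{block policy} divides time into consecutive blocks of $d$ rounds. In each block it plays an orthonormal basis, chosen from the information available when the block begins. The algorithm of \cite{GL} is the block policy that starts with the standard basis and opens each later block with the direction of the current estimate.\footnote{The normalization is printed in \cite{GL} as $\hat{\bt}/\|\hat{\bt}\|^2$. We read it as $\hat{\bt}/\|\hat{\bt}\|$, as the analysis there requires. Any unit vector may be used if $\hat{\bt}=\mathbf{0}$.} For $t\ge d$, let
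\[
l=\lfloor t/d\rfloor,\qquad m=\lceil t/d\rceil
\]
be the numbers of blocks completed and begun by time $t$.

\subsection{Challenges of the Existing Analysis}
The derivation of \eqref{eq:claim2} relies on the following result of \cite{HKZ}. Let $\mathbf{A}$ be a fixed matrix, let $\boldsymbol{\Sigma}=\mathbf{A}^T\mathbf{A}$, and let $\boldsymbol{\eta}$ be a centered sub-Gaussian vector with variance proxy $\sigma^2$. Then for $s>0$, with probability at least $1-e^{-s}$,
\[
\|\mathbf{A}\boldsymbol{\eta}\|^2\le\sigma^2\Big(\operatorname{tr}\boldsymbol{\Sigma}+2\sqrt{s\operatorname{tr}(\boldsymbol{\Sigma}^2)}+2\|\mathbf{A}\|^2s\Big).
\]
In \cite{GL}, the last term is quoted as $\|\mathbf{A}\|s$, and the result is applied with $\mathbf{A}=[\bx_1,\ldots,\bx_t]$ and $s=t=ld$. After division by $l^2$, the quoted term contributes $\sigma^2d^{3/2}t^{-1/2}$, whereas the correct term contributes the constant $2\sigma^2d$. In addition, this $\mathbf{A}$ depends on the noise. The next theorem shows that the statement itself has to change.

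\begin{thm}\label{thm:neg}
Let the noise be $N(0,\sigma^2)$.

(a) For every block policy, every $\bt^*$ and every threshold of the form \eqref{eq:eps}, as $t\to\infty$ through multiples of $d$,
\[
P(\|\be_t\|^2\ge\epsilon_t)\ge\exp\big(-(3/2+o(1))\sqrt{dt}\big).
\]

(b) For every policy, every estimator $\tilde{\bt}_t$ and $0<\epsilon\le S^2/4$, there is a parameter with $\|\bt^*\|\le S$ for which
\[
P(\|\tilde{\bt}_t-\bt^*\|^2\ge\epsilon)\ge\tfrac14e^{-4t\epsilon/\sigma^2}.
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:neg}.
\end{IEEEproof}

Part (a) refutes \eqref{eq:claim2}, whatever constant is hidden in \eqref{eq:eps}. Since $t\epsilon_t=O(\sqrt t)$, part (b) shows that no other method achieves \eqref{eq:claim2} uniformly over $\|\bt^*\|\le S$.

\subsection{Simplified Performance Analysis}
The main theorem, with the tail corrected, is as follows.

\begin{thm}\label{thm:main}
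For every block policy and every $t\ge d$,
\begin{equation}
\E\|\be_t\|^2\le\frac{tv+b^2}{l^2}\le\frac{d^2\sigma^2}{t}(1+o(1)).\label{eq:mse}
\end{equation}
Moreover, for all $\epsilon>0$ and $0<\lambda<1$,
\begin{equation}
P(\|\be_t\|^2\ge\epsilon)\le(1-\lambda)^{-d/2}\exp\left(-\frac{\lambda}{2m\sigma^2}\Big(l^2\epsilon-\frac{b^2}{1-\lambda}\Big)\right).\label{eq:tail}
\end{equation}
In particular,
\begin{equation}
P\left(\|\be_t\|^2\ge\frac{3\sigma^2d^{3/2}}{t^{1/2}}+O\Big(\frac{\sigma^2d^2}{t}\Big)\right)\le e^{-\sqrt{dt}},\label{eq:fixed}
\end{equation}
and every threshold of the form \eqref{eq:eps} satisfies
\begin{equation}
P(\|\be_t\|^2\ge\epsilon_t)\le\exp\big(-(3/2-o(1))\sqrt{dt}\big).\label{eq:sharp}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Inequality \eqref{eq:mse} proves \eqref{eq:claim1}. It reproduces the finite sample bound obtained in \cite{GL} for $t=ld$, and it also covers times inside a block. The constant $3/2$ in \eqref{eq:sharp} is optimal by Theorem \ref{thm:neg}(a). One can instead keep the probability $e^{-t}$, at the price of the threshold $3\sigma^2d+O(\sigma^2d^2/t)$; this is the case $s=t$ of \eqref{eq:s} below.

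The identity behind \eqref{eq:mse} also gives \cite[Theorem 4]{GL}.

\begin{thm}\label{thm:low}
For every policy that plays unit vectors, the ridge estimate satisfies
\[
\E\|\be_t\|^2\ge\frac{tv+b^2}{(t+w)^2}=\frac vt+o\Big(\frac1t\Big).
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:low}.
\end{IEEEproof}

Thus block policies are order optimal in this class whenever $v>0$. The proof in \cite{GL} also uses unit vectors, and it takes $v=\sigma^2$. Both conventions are needed for a lower bound of $\sigma^2/t$. Zero actions give zero error when $\bt^*=\mathbf{0}$. Zero noise admits every variance proxy, and gives an MSE of $O(t^{-2})$ by \eqref{eq:mse}.

\emph{Remark:} The algorithm is motivated in \cite[Theorem 2]{GL} by the assertion that always playing the direction of the estimate leaves the estimate inconsistent if the regret is sublinear. We do not use this assertion, and it fails as stated. For $d=1$ that rule is a block policy, so \eqref{eq:tail} and the Borel--Cantelli lemma give $\be_t\to0$ almost surely. If $\bt^*\ne0$, the cumulative regret is then almost surely bounded as well. For the information gathered by low regret policies on spheres of higher dimension, see \cite{BGCG,GBB}.

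\section{Numerical Example}\label{sec:num}
The following case needs no simulation. Take $d=2$, $\bt^*=\mathbf{0}$, $\bW_0=\bI$, standard normal noise and $t=2l$. Let $r=3\sqrt{2t}+4$, so that $\epsilon_t=r/l$ has the form \eqref{eq:eps}. By Appendix \ref{app:neg}, $(l+1)^2\|\be_t\|^2/l$ is chi-square with two degrees of freedom. Hence
\[
-\log P(\|\be_t\|^2\ge\epsilon_t)=(1+1/l)^2\,r/2.
\]
With $\lambda=1-2/r$, inequality \eqref{eq:tail} guarantees that this exponent is at least $r/2-1-\log(r/2)$. The rounded values are as follows.
\begin{center}
\begin{tabular}{r|ccc}
$t$ & guaranteed by \eqref{eq:tail} & exact & required for $e^{-t}$\\\hline
50 & 13.2 & 18.4 & 50\\
200 & 27.5 & 32.6 & 200\\
3200 & 116.2 & 122.2 & 3200
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}
We have derived the MSE bound of Geng and Lai, and the lower bound of the same order, from one martingale identity. We have shown that their tail bound fails as printed, and we have obtained its sharp replacement from one Gaussian integral. The argument never uses the alignment of the bases with the estimate, so it applies to every rule for choosing them.

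\appendices
\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}
(a) Let $t=ld$. Given the past, the increment of \eqref{eq:z} over a block is a fixed orthogonal matrix applied to a $N(\mathbf{0},\sigma^2\bI)$ vector. The block increments are therefore independent with law $N(\mathbf{0},\sigma^2\bI)$, and $\bz_t\sim N(\bz_0,l\sigma^2\bI)$.

Choose a unit vector $\bu$ with $\ip{\bu}{\bz_0}\ge0$. Then $g=\ip{\bu}{\bz_t-\bz_0}/(\sigma\sqrt l)$ is standard normal. Since $\bW_t=\bW_0+l\bI$,
\[
(l+w)\|\be_t\|\ge\|\bz_t\|\ge\ip{\bu}{\bz_t}\ge\sigma\sqrt l\,g.
\]
Define $\rho>0$ by $\rho^2=(l+w)^2\epsilon_t/(l\sigma^2)=(3+o(1))\sqrt{dt}$. Then
\[
P(\|\be_t\|^2\ge\epsilon_t)\ge P(\rho\le g\le\rho+1)\ge\frac{e^{-(\rho+1)^2/2}}{\sqrt{2\pi}}=\exp\big(-(3/2+o(1))\sqrt{dt}\big).
\]

(b) We use the standard two-point method \cite[Chapter 2]{Tsy}. Fix $\bt$ with $\|\bt\|=2\sqrt\epsilon$, and put $\mu_i=\ip{\bx_i}{\bt}$. The likelihood ratio of the history under the parameters $\bt$ and $\mathbf{0}$ is
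\[
L=\prod_{i=1}^t\exp\Big(\frac{2\mu_iy_i-\mu_i^2}{2\sigma^2}\Big).
\]
Under $P_{\mathbf{0}}$, the square of the $i$th factor has conditional mean $e^{\mu_i^2/\sigma^2}\le e^{4\epsilon/\sigma^2}$ given the past. Hence $\E_{\mathbf{0}}L^2\le e^{4t\epsilon/\sigma^2}$.

Let $A=\{\|\tilde{\bt}_t-\bt\|^2<\epsilon\}$. If $P_{\bt}(A)<1/2$, the claim holds with $\bt^*=\bt$. Otherwise, the Cauchy--Schwarz inequality gives
\[
\tfrac14\le\big(\E_{\mathbf{0}}[L\mathbf{1}_A]\big)^2\le e^{4t\epsilon/\sigma^2}P_{\mathbf{0}}(A).
\]
On $A$ we have $\|\tilde{\bt}_t\|>\sqrt\epsilon$, so the claim holds with $\bt^*=\mathbf{0}$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Each completed block adds $\bI$ to the design matrix. Thus $\bW_t\succeq l\bI$, and
\begin{equation}
\|\be_t\|\le\|\bz_t\|/l.\label{eq:ez}
\end{equation}

\emph{Mean square error.} In $\bz_i=\bz_{i-1}+\eta_i\bx_i$, the action is a unit vector, and $\eta_i$ is centered and independent of $(\bz_{i-1},\bx_i)$. So $\E\|\bz_i\|^2=\E\|\bz_{i-1}\|^2+v$, and
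\begin{equation}
\E\|\bz_t\|^2=b^2+tv.\label{eq:pyth}
\end{equation}
Together with \eqref{eq:ez}, this proves \eqref{eq:mse}.

\emph{Tail.} Fix $\bu\in\R^d$. Given the history before a block, the actions of the block are fixed and its noises are independent. Orthonormality gives $\sum_i\ip{\bu}{\bx_i}^2\le\|\bu\|^2$ over the block or any part of it. The corresponding factor $\exp(\sum_i\eta_i\ip{\bu}{\bx_i})$ therefore has conditional mean at most $e^{\sigma^2\|\bu\|^2/2}$. Applying this to the $m$ blocks, from the last to the first, yields
\begin{equation}
\E e^{\ip{\bu}{\bz_t}}\le e^{\ip{\bu}{\bz_0}+a\|\bu\|^2/2},\qquad a=m\sigma^2.\label{eq:mgf}
\end{equation}
Multiply \eqref{eq:mgf} by $e^{-a\|\bu\|^2/(2\lambda)}$ and integrate over $\bu$, using Tonelli's theorem on the left. Both sides are evaluated by the Gaussian integral
\[
\int_{\R^d}e^{\ip{\bu}{\bz}-c\|\bu\|^2/2}\,\mathrm{d}\bu=(2\pi/c)^{d/2}e^{\|\bz\|^2/(2c)},
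\]
with $c=a/\lambda$ on the left and $c=a(1-\lambda)/\lambda$ on the right. The result is
\[
\E\exp\Big(\frac{\lambda\|\bz_t\|^2}{2a}\Big)\le(1-\lambda)^{-d/2}\exp\Big(\frac{\lambda b^2}{2a(1-\lambda)}\Big).
\]
Markov's inequality and \eqref{eq:ez} now prove \eqref{eq:tail}.

\emph{Special cases.} Take $\lambda=2/3$ in \eqref{eq:tail}. Since $3^{d/2}\le e^{2d/3}$, for every $s>0$ we get
\begin{equation}
P\left(\|\be_t\|^2\ge\frac{m\sigma^2(3s+2d)+3b^2}{l^2}\right)\le e^{-s}.\label{eq:s}
\end{equation}
As $m/l^2=(d/t)(1+O(d/t))$, the choice $s=\sqrt{dt}$ gives \eqref{eq:fixed}. The implied constant is absolute once $t\ge\max(d,b^2/\sigma^2)$.

Finally, any threshold of the form \eqref{eq:eps} has $l^2\epsilon_t/(2m\sigma^2)=(3/2+o(1))\sqrt{dt}$. For each fixed $\lambda$, \eqref{eq:tail} gives
\[
\limsup_{t\to\infty}\frac{\log P(\|\be_t\|^2\ge\epsilon_t)}{\sqrt{dt}}\le-\frac{3\lambda}{2}.
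\]
Letting $\lambda\uparrow1$ proves \eqref{eq:sharp}.

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
The proof of \eqref{eq:pyth} applies to every policy that plays unit vectors. Since $\|\bW_t\|\le t+w$, we have $\|\be_t\|\ge\|\bz_t\|/(t+w)$. Squaring and taking expectations gives the theorem.

\end{document}
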